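\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\title{Globally Optimal Policies and Adaptive Bases for Reinforcement Learning, at Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\spnewtheorem{assum}[lemma]{Assumption}{\bfseries}{\itshape}
\spnewtheorem{algo}[lemma]{Algorithm}{\bfseries}{\itshape}
\spnewtheorem{mytheorem}[lemma]{Theorem}{\bfseries}{\itshape}
\spnewtheorem{myprop}[lemma]{Proposition}{\bfseries}{\itshape}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\maketitle

\begin{abstract}
We study average reward reinforcement learning in which a policy and the basis of its critic are learned together from one trajectory. Di Castro and Mannor asserted that their algorithms converge to a locally optimal point. We show that, under their assumptions, no algorithm that examines the policy only at its own iterates has this property. We then give an on-policy algorithm that converges w.p.~1 to a single point at which both the policy and the basis are \emph{globally} optimal, with a gap of at most $n^{-1/2+o(1)}$ after $n$ transitions. The state space is arbitrary, and no realizability, rank, analyticity or nondegeneracy condition is needed. With exploration, the minimax gap for $K_\theta$ policy parameters and mixing time $\tau$ is $\sqrt{\tau^{1+K_\theta/2}/n}$ up to logarithms. If the behavior itself must converge, the best uniform gap is $n^{-\Theta(1/\tau)}$. The total number of transitions and function evaluations also has the optimal exponent.
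\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL) an agent improves its control of an unknown Markov Decision Process (MDP) by interacting with it. When the state space is large, an Actor-Critic (AC) agent keeps a parameterized policy, and approximates the value function by a linear combination of basis functions. A good basis is seldom known beforehand, and it depends on the policy that is being learned.

Di Castro and Mannor \cite{DM} proposed to give the basis a parameter $s$ of its own, and to tune it on a time scale slower than those of the linear weights $r$ and the policy parameter $\theta$. Their main theorem states that the resulting algorithm, ABTD, converges w.p.~1 to a point that locally maximizes the average reward and solves a temporal difference (TD) equation for the basis. A companion theorem, for an algorithm called ABBE, replaces the equation by local minimality of the mean square TD signal. Both proofs are sketches, and the statements fail in this generality. The basis of ABTD can follow any prescribed flow (Proposition~\ref{prop:flow}). Moreover, step sizes, eligibility traces and added noise cannot restore the conclusion for the policy, as long as the policy is examined only at the iterates (Theorem~\ref{thm:local}).

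We therefore let the agent assess other policies and bases on the trajectory that it is following. It discards the triples $(\theta,r,s)$ that the data refute, and moves to the remaining triple that is nearest to its random initial guess. For the square error, the mean square TD signal and the residual of the TD equations, we prove the following.
\begin{enumerate}
\item The iterates, including the policy that generates the data, converge w.p.~1 to a single point. This point maximizes the average reward globally, and its basis and weights minimize the critic's error globally. In particular, the TD equations are solved whenever they have a solution for the limiting policy. The gap is at most $n^{-1/2+o(1)}$ w.p.~1 (Theorem~\ref{thm:main}). The convergence, without the rate, can be had with the memory and the work per transition of ABTD (Theorem~\ref{thm:inc}).
\item If the agent explores, the expected gap is of order $\sqrt{\tau^{1+K_\theta/2}/n}$ up to logarithms, for every $n$ and every state space. This is optimal in both $n$ and $\tau$ (Theorem~\ref{thm:samples}).
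\item Convergence of the behavior has a price. Uniformly over MDPs, the on-policy algorithm has gap $n^{-c/\tau}$ up to logarithms, and no convergent on-policy algorithm does better than $n^{-C/\tau}$ (Theorem~\ref{thm:price}).
\item The total number of transitions and of evaluations of the policy and the basis has the optimal exponent in the accuracy (Theorem~\ref{thm:evals}).
\end{enumerate}

These guarantees cost an amount that is exponential in the number of nonlinear parameters. The lower bounds show that this is inherent in the problem. The algorithms are search procedures rather than gradient recursions, and they suit the case of a few tunable parameters.

Several lines of work are close to ours. Basis adaptation for policy evaluation was studied by Menache et al.\ \cite{Menache} and by Yu and Bertsekas \cite{YuB}. Nonlinear TD may diverge \cite{TVR}. Its convergence theory uses structure such as reversibility \cite{Ollivier,BB} or large width \cite{Cai,Settai}, while gradient TD \cite{Maei} is guaranteed to reach only stationary points of its objective. For general policy classes, AC and policy gradient methods reach approximate stationary points of first or second order \cite{Bhatnagar,ChenZhao,ZhangEtAl,MuK}. Convergence to a single stationary point is known for analytic objectives \cite{Tadic}. Ganesh et al.\ \cite{Ganesh} obtained a global $n^{-1/2}$ rate for the average reward with an efficient algorithm. They assume a nondegenerate Fisher matrix, and their bound contains approximation errors of the actor and the critic that do not vanish. We compare with the best policy in the class, and have neither the assumption nor these terms.

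The closest in method is policy search by importance sampling \cite{Kearns,Peshkin}, notably the work of Papini et al.\ \cite{Papini} and Metelli et al.\ \cite{Metelli}, who proved square root regret in episodic problems in terms of R\'enyi divergences between policies. For the average reward the horizon must grow with the accuracy, and these divergences grow with it. We also borrow mixture weights from \cite{Veach}, the bound on them from universal coding \cite{Rissanen}, multilevel estimation from Heinrich \cite{Heinrich}, and the nearest point rule from the residual method for ill-posed problems \cite{Residual}. An exponent that depends on the mixing time appears in the work of Hu and Wager \cite{HuWager} on off-policy evaluation under partial observability. To our knowledge, the convergence theorem and the matching rates above are new.

Section~\ref{sec:prelim} sets up the framework, and Section~\ref{sec:main} presents the algorithms. Their convergence is proved in Section~\ref{sec:analysis}. Section~\ref{sec:lower} contains the counterexamples and the lower bounds, and Section~\ref{sec:disc} concludes.

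\section{Preliminaries} \label{sec:prelim}

Here we fix the model, describe how one trajectory gives information on many policies, and recall two inequalities.

\subsection{The Framework}

The MDP has a standard Borel state space $X$, finite or not, a finite action set $U$, and a reward $g(x)$ with $|g|\le1$. The policy $\mu_\theta(u|x)$ has a parameter in a box, which we rescale to $\Theta=[0,1]^{K_\theta}$. It induces a transition kernel $P_\theta$. Let $\psi_\theta(x,u)\triangleq\nabla_\theta\log\mu_\theta(u|x)$. The numbers $B,\tau\ge1$ below are known to the agent.

\begin{assum} \label{as:psi}
The probabilities $\mu_\theta(u|x)$ are positive, and $\psi_\theta(x,u)$ is bounded by $B$ and $B$-Lipschitz in $\theta$.
\end{assum}

\begin{assum} \label{as:mix}
Each $P_\theta$ has a stationary distribution $D_\theta$, and for all $x$ and $t$ we have $\|P_\theta^t(\cdot|x)-D_\theta\|_{\rm TV}\le2e^{-t/\tau}$.
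\end{assum}

By compactness, Assumption~\ref{as:mix} holds for some $\tau$ when the chains are finite, irreducible and aperiodic. This is the setting of \cite{Bhatnagar}, on which \cite{DM} builds. We write $\E_\theta$ for expectation under the stationary chain. The average reward, its maximum and the differential value function are
\[
\eta_\theta\triangleq\E_\theta[g(x)],\qquad \eta^*\triangleq\max_{\theta\in\Theta}\eta_\theta,\qquad J_\theta\triangleq\sum_{t\ge0}(P_\theta^tg-\eta_\theta).
\]
Assumption~\ref{as:mix} gives $|J_\theta|\le8\tau$.

Throughout, $C$ and $c$ are positive constants that depend only on $B$ and the numbers of parameters. The symbol $\tilde O$ hides a factor $C\log^C(2+n\tau)$.

\subsection{Likelihood Ratios}

A \emph{block of horizon $H$} is a stretch $x_0,u_0,\ldots,u_{2H-1},x_{2H}$ of the trajectory. Suppose that at its start the agent draws $\vartheta$ from a distribution $\nu$, and follows $\mu_\vartheta$ throughout the block. Define
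\[
W_\theta\triangleq\frac{\prod_{t<2H}\mu_\theta(u_t|x_t)}{\int\prod_{t<2H}\mu_{\vartheta'}(u_t|x_t)\,\nu(d\vartheta')}.
\]
The transition probabilities cancel in the ratio of the laws of the block. Thus, given the past, weighting by $W_\theta$ turns the law of the block into its law under $\mu_\theta$ from the same $x_0$. In particular $W_\theta$ has conditional mean $1$.

We use two choices of $\nu$. In the \emph{on-policy mode}, $\nu$ is the point mass at the current iterate $\theta_k$. In the \emph{exploring mode}, $\nu$ is uniform on the grid of mesh $1/\lceil\sqrt H\rceil$ in $\Theta$, boundary included.

\begin{lemma} \label{lem:weights}
We have $W_\theta\le\Lambda(\theta)$, where $\Lambda(\theta)\triangleq e^{2BH\|\theta-\theta_k\|}$ in the on-policy mode, and $\Lambda(\theta)\triangleq e^{BK_\theta/4}(\lceil\sqrt H\rceil+1)^{K_\theta}$ in the exploring mode.
\end{lemma}
\begin{proof}
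The function $l(\theta)=\sum_{t<2H}\log\mu_\theta(u_t|x_t)$ and its gradient are $2BH$-Lipschitz. This gives the first bound. For the second, let $\hat\theta$ maximize $l$ on $\Theta$ and let $\vartheta$ be a nearest grid point. Coordinates of $\hat\theta$ that equal $0$ or $1$ are shared by $\vartheta$, and the partial derivatives at $\hat\theta$ in the other coordinates vanish. Hence $l(\vartheta)\ge l(\hat\theta)-BH\|\vartheta-\hat\theta\|^2\ge l(\hat\theta)-BK_\theta/4$. Now keep only the term of $\vartheta$ in the denominator of $W_\theta$. \qed
\end{proof}

\subsection{Martingale Inequalities}

Let $M_1,\ldots,M_m$ be martingale differences with $|M_t|\le b$ and conditional variances at most $v$. For $\ell>0$, each of the following bounds holds with probability at least $1-2e^{-\ell}$ \cite{Azuma,Freedman}:
\begin{equation} \label{eq:conc}
\Big|\frac1m\sum_tM_t\Big|\le b\sqrt{\frac{2\ell}m},\qquad
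\Big|\frac1m\sum_tM_t\Big|\le\sqrt{\frac{2v\ell}m}+\frac{b\ell}m.
\end{equation}

\section{Main Results} \label{sec:main}

We first define the errors that the basis should minimize and express them through moments. We then construct the estimator and the algorithms.

\subsection{Adaptive Bases}

As in \cite{DM}, the critic is $\tilde J(x)=\phi(x,s)^\top r$. We take $s\in S=[0,1]^{K_s}$ and $r\in R=[-B\tau,B\tau]^{K_r}$, and write $z=(\theta,r,s)\in Z\triangleq\Theta\times R\times S$.

\begin{assum} \label{as:phi}
The functions $\phi(x,s)$ and $\nabla_s\phi(x,s)$ are bounded by $B$ and $B$-Lipschitz in $s$.
\end{assum}

Linear independence of the basis functions is not assumed. Under the rank conditions of \cite{DM} on a finite irreducible chain, the optimal weights and the TD weights are uniformly bounded, so $R$ contains them when $B$ is large. An \emph{evaluation} is one computation of $\mu_\theta(\cdot|x)$ or of $\phi(x,s)$, together with its derivatives.

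For consecutive states $x,y$, the TD signal is $d=g(x)-\eta_\theta+\tilde J(y)-\tilde J(x)$. With $\phi=\phi(x,s)$, the error $L(z)$ is any one of
\begin{gather*}
L_{\rm MSE}=\tfrac12\Var_\theta\big(\tilde J(x)-J_\theta(x)\big),\qquad
L_{\rm BE}=\tfrac12\E_\theta[d^2],\\
L_{\rm TD}=\big\|\E_\theta[d\,\phi]\big\|+\big\|\E_\theta[d\,\nabla_s\phi^\top r]\big\|.
\end{gather*}
The first is the true square error, with the arbitrary constant in $J_\theta$ removed. The second is the objective of ABBE. The third vanishes exactly at the solutions of the TD equations of ABTD, and there the projected Bellman error vanishes too. We set $\beta=2$ for the first two errors and $\beta=1$ for the third. The \emph{gap} of $z$ is
\[
\Delta(z)\triangleq\eta^*-\eta_\theta+\tau^{-2}\Big(L(z)-\min_{r',s'}L(\theta,r',s')\Big).
\]
The factor $\tau^{-2}$ makes $\Delta\le C$. The set $Z^*\triangleq\{\Delta=0\}$ consists of the globally optimal policies, each paired with a globally optimal critic.

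For a path $y_0,\ldots,y_H$ define
\[
\xi(s)\triangleq\big(1,\ g(y_0),\ \bar g,\ \phi(y_0,s),\ \phi(y_1,s)\big),\qquad \bar g\triangleq\frac1H\sum_{t<H}g(y_t).
\]
For $L_{\rm TD}$ we append the entries of $\nabla_s\phi(y_0,s)$ to $\xi$. Let $Y(s)\triangleq\xi(s)\xi(s)^\top$ and $\Gamma_H(\theta,s)\triangleq\E_\theta[Y(s)]$. For these matrices $\|\cdot\|$ is the largest absolute entry, so $\|Y\|\le B^2$. One entry of $\Gamma_H$ is $\eta_\theta$.

\begin{lemma} \label{lem:plug}
There are a constant $C_1$, a function $L_0(\theta)$ and explicit functions $\mathcal L_H(G,r)$ with the following properties.
\begin{enumerate}
\item $|\mathcal L_H(\Gamma_H(\theta,s),r)+L_0(\theta)-L(z)|\le C_1\tau^2e^{-H/\tau}$.
\item $\mathcal L_H$ is $C_1\tau(\tau+H)$-Lipschitz on $\{\|G\|\le2B^2\}\times R$.
\item For every $t$, $\Gamma_H$ is within $Ce^{-t/\tau}$ of a $C(t+H)$-Lipschitz function that is bounded by $B^2$.
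\end{enumerate}
Consequently $\Delta$ is continuous, and $Z^*$ is nonempty and compact.
\end{lemma}
\begin{proof}
The signal $d$ is linear in $\xi$, with coefficients $(-\eta_\theta,1,0,-r,r)$. So the expectations in $L_{\rm BE}$ and $L_{\rm TD}$ are fixed polynomials in $\Gamma_H$ and $r$, of degree at most two in $r$. For these errors we take the resulting exact formula and $L_0=0$. For $L_{\rm MSE}$ we take $L_0=\frac12\Var_\theta J_\theta$ and
\[
\mathcal L_H=\tfrac12\Var\,\tilde J(y_0)-H\,\Cov(\tilde J(y_0),\bar g),
\]
written in terms of moments. The omitted part is $\sum_{t\ge H}\Cov_\theta(\tilde J(y_0),g(y_t))$, which is at most $C\tau^2e^{-H/\tau}$ in absolute value. Items 1 and 2 follow, as $\|r\|\le C\tau$.

For item 3, start the chain at a fixed state and take the expectation of $Y(s)$ on $x_t,\ldots,x_{t+H}$. It is within $Ce^{-t/\tau}$ of $\Gamma_H$. It is $C(t+H)$-Lipschitz because the score of the path is bounded by $B(t+H)$.

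Letting $t\to\infty$ shows that $\Gamma_H$, and so $\eta_\theta$, is continuous. Letting $H\to\infty$ shows the same for $L-L_0$. The term $L_0$ cancels in $\Delta$. \qed
\end{proof}

\subsection{A Multilevel Estimator}

Consider $2^k$ consecutive blocks of horizon $H$. For block $t$ let $f_t(\theta,s)\triangleq W_\theta Y(s)$, where $Y$ is computed on the second half $x_H,\ldots,x_{2H}$ of the block.

Put $\sigma_i=H^{-1-K_\theta}2^{-i}$. Let $I_i$ be piecewise multilinear interpolation on the product grid in $\Theta\times S$ with mesh $\sigma_i$ in $\theta$ and $\sigma_i^{2/\beta}$ in $s$, and let $I_{-1}=0$. These grids are nested. Define
\begin{equation} \label{eq:est}
\hat\Gamma_H\triangleq\sum_{i=0}^{\lceil k/4\rceil}\frac1{m_i}\sum_{t=1}^{m_i}(I_i-I_{i-1})f_t,\qquad m_i\triangleq\lceil2^k16^{-i}\rceil,
\end{equation}
with the entries clipped to $[-B^2,B^2]$. Since $f_t$ is a product, $I_if_t$ is the product of the interpolants of $W$ and $Y$. The policy and the basis are therefore evaluated on their own grids, never on the product grid.

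Let $\hat\eta_H(\theta)$ be the entry of $\hat\Gamma_H$ that estimates $\eta_\theta$. It does not depend on $s$. Let $\hat L_H(z)\triangleq\mathcal L_H(\hat\Gamma_H(\theta,s),r)$ and $\kappa_H\triangleq2C_1\tau(\tau+H)$. With $\ell_k\triangleq k+\log\tau$, the \emph{confidence radius} is
\[
\varepsilon_H(\theta)\triangleq C_0\,\ell_k^{3/2}\Big[\Big(\sqrt{\Lambda(\theta)}+\Lambda(\theta)H^{-K_\theta}\Big)2^{-k/2}+e^{-H/\tau}\Big],
\]
where $C_0\ge2B^2$ is the constant of Lemma~\ref{lem:est} below.

\subsection{Adaptive Basis Elimination}

The algorithm works in epochs $k=1,2,\ldots$, with a long and a short horizon,
\[
H_k\triangleq\lceil\tau k\rceil,\qquad H_k'\triangleq\big\lceil k/(12B\sqrt{K_\theta})\big\rceil.
\]
The long horizon gives accurate estimates near the current policy. The short one gives rough estimates everywhere.

\begin{algo} \label{algo:ABE}
Adaptive Basis Elimination (ABE). Draw $z_1$ from a density on $Z$. In epoch $k$, with iterate $z_k=(\theta_k,r_k,s_k)$, do the following.
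\begin{enumerate}
\item Continue the trajectory for $2^k$ blocks of horizon $H_k$, in the chosen mode.
\item Form \eqref{eq:est} for $H=H_k$. In the on-policy mode form it also for $H=H'_k$, by cutting the beginning of the epoch into $2^k$ shorter blocks.
\item Call $z\in Z$ a survivor if, for each horizon $H$ in use,
\begin{align}
\hat\eta_H(\theta)+\varepsilon_H(\theta)&\ge\max_{\theta'}\big[\hat\eta_H(\theta')-\varepsilon_H(\theta')\big],\label{eq:testA}\\
\hat L_H(z)&\le\min_{r',s'}\hat L_H(\theta,r',s')+2\kappa_H\varepsilon_H(\theta).\label{eq:testC}
\end{align}
\item Let $z_{k+1}$ be the survivor nearest to $z_1$, with ties broken lexicographically. If there is no survivor, let $z_{k+1}=z_k$.
\end{enumerate}
\end{algo}

Step 4 selects the policy and the critic jointly. If one first chose the policy and then its best basis, the basis could switch forever between two nearly tied candidates while the policy converges. Steps 3 and 4 use only stored tables, and need no further evaluations.

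\subsection{An Incremental Version}

The tables can be dispensed with by testing one point at a time. In epoch $k$, an \emph{estimate at $z$} means the following. Average $f_t(\theta,s)$ over $2^{k^2}$ fresh on-policy blocks of horizon $k$, and read off $\hat\eta$ and $\hat L=\mathcal L_k(\cdot,r)$ from the average.

\begin{algo} \label{algo:inc}
Incremental ABE. Draw $z_1$ from a density on $Z$. In epoch $k$ follow $\mu_{\theta_k}$, and use a product grid in $Z$ with $k^4+1$ equally spaced points on each axis.
\begin{enumerate}
\item Sweep over the grid values of $\theta$ and record the largest estimate $\eta^\circ$.
\item Sweep again. For each $\theta$ whose new estimate is at least $\eta^\circ-1/k$, sweep twice over $(r,s)$. The first time, record the smallest estimate $L^\circ$. The second time, call $z$ a survivor if its estimate is at most $L^\circ+1/k$.
\item Store only the survivor nearest to $z_1$ found so far. At the end of the epoch it becomes $z_{k+1}$. If there is none, let $z_{k+1}=z_k$.
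\end{enumerate}
\end{algo}

For a given $r$, an estimate needs only the products of $1,g(y_0),\bar g,\tilde J(y_0),\tilde J(y_1)$ with each other, with $\phi$ and with $\nabla_s\phi^\top r$. The weight $W_\theta$ is a running product. So the algorithm stores $O(K_\theta+K_r+K_s)$ numbers, and its work per transition has the same order as that of ABTD.

\section{Analysis} \label{sec:analysis}

We now prove that Algorithms~\ref{algo:ABE} and~\ref{algo:inc} converge. We denote by $z(n)$ the iterate in force after $n$ transitions.

\subsection{Convergence of ABE}

\begin{mytheorem} \label{thm:main}
Let Assumptions~\ref{as:psi}, \ref{as:mix} and~\ref{as:phi} hold, and let $L$ be any of the three errors. In both modes, the iterates of Algorithm~\ref{algo:ABE} converge w.p.~1 to a single point $z_\infty$, the point of $Z^*$ nearest to $z_1$. Moreover:
\begin{enumerate}
\item In the on-policy mode, w.p.~1,
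\[
\Delta(z(n))\le n^{-1/2+o(1)}\quad\text{and}\quad\sum_{t<n}\big(\eta^*-g(x_t)\big)\le n^{1/2+o(1)}.
\]
For every $n$ we also have $\E[\Delta(z(n))]=\tilde O(n^{-c/\tau})$.
\item In the exploring mode, $\E[\Delta(z(n))]=\tilde O\big(\sqrt{\tau^{1+K_\theta/2}/n}\big)$ for every $n$.
\item In both modes, the number of evaluations up to time $n$ is $\tau^C\tilde O(n^{p/2})$, where
\[
p\triangleq\max\{2,\ K_\theta/2,\ K_s/\beta\}.
\]
\end{enumerate}
\end{mytheorem}

The proof rests on two lemmas.

\begin{lemma} \label{lem:est}
Let $H\le H_k$, and let $C_0$ be a large enough constant. Given the past at the start of epoch $k$, with probability at least $1-2^{-k}$,
\[
\|\hat\Gamma_H(\theta,s)-\Gamma_H(\theta,s)\|\le\varepsilon_H(\theta)\quad\text{for all }\theta,s.
\]
\end{lemma}
\begin{proof}
Where $\Lambda(\theta)>2^k$ the claim follows from the clipping. Elsewhere we bound the unclipped estimator, since clipping cannot increase the error. As $\sigma_i\le1/H$, the function $\Lambda$ varies by a factor of at most $C$ on any cell of any of the grids.

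\noindent\textbf{Interpolation.} On a cell that contains $(\theta,s)$, the gradient $\nabla_\theta f_t$ is Lipschitz in $\theta$ with constant $CH^2\Lambda(\theta)$. On the same cell $\nabla_sf_t$ (if $\beta=2$) or $f_t$ (if $\beta=1$) is Lipschitz in $s$ with constant $C\Lambda(\theta)$. The operator $I_i$ is a composition of one-dimensional linear interpolations, each of norm one. Adding their errors gives
\begin{equation} \label{eq:interp}
\|(I_if_t-f_t)(\theta,s)\|\le CH^2\Lambda(\theta)\sigma_i^2\le C\Lambda(\theta)H^{-K_\theta}4^{-i}.
\end{equation}

\noindent\textbf{Bias.} Let $\bar f_t$ be the mean of $f_t$ given the past at the start of block $t$. It is the expectation of $Y(s)$ under $\mu_\theta$ after $H$ steps of mixing, so $\|\bar f_t-\Gamma_H\|\le Ce^{-H/\tau}$ everywhere. Write $j=\lceil k/4\rceil$ and
\[
N_i\triangleq\frac1{m_i}\sum_{t\le m_i}(I_i-I_{i-1})(f_t-\bar f_t).
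\]
Replacing each $\bar f_t$ by $\Gamma_H$ makes the levels telescope, and so
\[
\Big\|\hat\Gamma_H-\sum_{i\le j}N_i-I_j\Gamma_H\Big\|\le Cke^{-H/\tau}.
\]
The conditional mean of \eqref{eq:interp} bounds $I_j\bar f_1-\bar f_1$. Since $4^{-j}\le2^{-k/2}$, we obtain
\[
\|(I_j\Gamma_H-\Gamma_H)(\theta,s)\|\le C\Lambda(\theta)H^{-K_\theta}2^{-k/2}+Ce^{-H/\tau}.
\]

\noindent\textbf{Noise.} The grids have at most $e^{C\ell_k}$ nodes in total. We apply \eqref{eq:conc} with $\ell=C\ell_k$ to every entry of $N_i$ at every node of grid $i$. The total failure probability is then at most $2^{-k}$.

For $i=0$, the entries of $f_t$ are bounded by $B^2\Lambda$. Their conditional second moments are at most $B^4\Lambda$, because $W_\theta$ has mean $1$. The second bound in \eqref{eq:conc} gives
\[
\|N_0\|\le C\sqrt{\Lambda\ell_k2^{-k}}+C\Lambda\ell_k2^{-k}.
\]
For $i\ge1$, the summands of $N_i$ are bounded by $C\Lambda H^{-K_\theta}4^{-i}$, by \eqref{eq:interp}. Since $m_i\ge2^k16^{-i}$, the first bound in \eqref{eq:conc} gives
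\[
\|N_i\|\le C\Lambda H^{-K_\theta}\sqrt{\ell_k2^{-k}}.
\]
Each $N_i$ is multilinear on the cells of grid $i$, so these bounds extend from the nodes to all points, with a larger $C$. We sum over the at most $k+1$ levels and use $\Lambda2^{-k}\le\sqrt{\Lambda2^{-k}}$. \qed
\end{proof}

\begin{lemma} \label{lem:select}
For almost every $z_1$, the set $Z^*$ has a unique point $z_\infty$ nearest to $z_1$. For such $z_1$, let $A_k\subseteq Z$ be closed sets with $\mathrm{dist}(z_\infty,A_k)\to0$ and $\sup_{A_k}\Delta\to0$. Then the points of $A_k$ nearest to $z_1$ converge to $z_\infty$.
\end{lemma}
\begin{proof}
The first claim is classical. By Rademacher's theorem $\mathrm{dist}(\cdot,Z^*)^2$ is differentiable at almost every $z_1$. Its gradient there equals $2(z_1-z)$ for every nearest point $z$, so this point is unique. For the second claim, any limit point of the nearest points lies in $Z^*$, by continuity of $\Delta$. Its distance from $z_1$ is at most $\|z_\infty-z_1\|$, so it equals $z_\infty$. \qed
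\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Call epoch $k$ \emph{good} if the bound of Lemma~\ref{lem:est} holds for each horizon in use. This fails with probability at most $2^{1-k}$. By the Borel--Cantelli lemma, w.p.~1 all late epochs are good.

\noindent\textbf{Survivors.} In a good epoch, Lemma~\ref{lem:plug} gives
\[
|\hat\eta_H(\theta)-\eta_\theta|\le\varepsilon_H(\theta),\qquad|\hat L_H(z)+L_0(\theta)-L(z)|\le\kappa_H\varepsilon_H(\theta).
\]
So every point of $Z^*$ passes \eqref{eq:testA} and \eqref{eq:testC}. Conversely, let $z$ be a survivor. Taking $\theta'=\theta_\infty$ in \eqref{eq:testA} gives $\eta^*-\eta_\theta\le2\varepsilon_H(\theta)+2\varepsilon_H(\theta_\infty)$. By \eqref{eq:testC}, $L(z)$ is within $4\kappa_H\varepsilon_H(\theta)$ of its minimum over $(r,s)$. Since $\kappa_H\le C\tau^2k$,
\begin{equation} \label{eq:gap}
\Delta(z)\le Ck\big(\varepsilon_H(\theta)+\varepsilon_H(\theta_\infty)\big)\quad\text{for each horizon $H$ in use.}
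\end{equation}

\noindent\textbf{Convergence and uniform rates.} In the on-policy mode, the short horizon has $\Lambda\le Ce^{k/6}\le C2^{k/4}$ on all of $\Theta$. In the exploring mode $\Lambda\le CH_k^{K_\theta/2}$. Hence, in the two modes respectively,
\begin{equation} \label{eq:radii}
\sup_\theta\varepsilon_{H'_k}\le C\ell_k^{3/2}2^{-ck/\tau},\qquad
\sup_\theta\varepsilon_{H_k}\le C\ell_k^{3/2}(\tau k)^{K_\theta/4}2^{-k/2}.
\end{equation}
By \eqref{eq:gap} the sets of survivors satisfy the conditions of Lemma~\ref{lem:select}, and $z_k\to z_\infty$ w.p.~1.

If exactly $k\ge1$ epochs are complete at time $n$, then $\tau2^k\le n\le C\tau k2^k$. The two bounds on the expected gap follow from \eqref{eq:gap} and \eqref{eq:radii}, since a bad epoch contributes at most $C2^{-k}$. Before the first epoch ends we have $n\le C\tau$, and both bounds are trivial.

\noindent\textbf{The almost sure rate.} In the on-policy mode we now know that $\|\theta_{k+1}-\theta_k\|$ and $\|\theta_\infty-\theta_k\|$ tend to zero. For the long horizon, therefore, $\Lambda(\theta_{k+1})$ and $\Lambda(\theta_\infty)$ are $2^{o(k)}$. These are the only two policies in \eqref{eq:gap} when $z=z_{k+1}$. As $e^{-H_k/\tau}\le e^{-k}$, we get $\Delta(z_{k+1})\le2^{-k/2+o(k)}$, which is the stated rate.

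During epoch $k$ we have $g(x_t)-\eta_{\theta_k}=J_{\theta_k}(x_t)-P_{\theta_k}J_{\theta_k}(x_t)$. The sum of these terms over $t<n$ is a martingale with bounded increments, plus one bounded term for each epoch. By \eqref{eq:conc} and the Borel--Cantelli lemma it is $O(\sqrt{n\log n})$ w.p.~1. Adding the gaps $\eta^*-\eta_{\theta_k}$ proves the bound on the collected reward.

\noindent\textbf{Evaluations.} Level $i$ uses $m_i$ blocks. For each of them it needs $2H$ evaluations per node in $\Theta$ and two per node in $S$. Acting and computing the denominators of $W_\theta$ take at most $C(\tau k)^C$ evaluations per block. So epoch $k$ uses at most
\[
C(\tau k)^C\sum_{i\le\lceil k/4\rceil}2^k16^{-i}\big(2^{iK_\theta}+4^{iK_s/\beta}\big)\le C(\tau k)^C2^{kp/2}
\]
evaluations. Summing over the epochs proves item 3. \qed
\end{proof}

\subsection{Convergence of Incremental ABE}

\begin{mytheorem} \label{thm:inc}
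Under the assumptions of Theorem~\ref{thm:main}, the iterates of Algorithm~\ref{algo:inc} converge w.p.~1 to the point of $Z^*$ nearest to $z_1$.
\end{mytheorem}
\begin{proof}
Here the constants in $O(\cdot)$ and $o(\cdot)$ may depend on $\tau$. Epoch $k$ makes polynomially many estimates in $k$. Each is an average of $2^{k^2}$ terms bounded by $e^{Ck}$, whose conditional means are within $Ce^{-k/\tau}$ of $\Gamma_k$. By \eqref{eq:conc} and the Borel--Cantelli lemma, w.p.~1 all the averages in late epochs have error $O(e^{-k/\tau})$. By Lemma~\ref{lem:plug}, all the estimates of $\eta_\theta$ and of $L-L_0$ then have error $o(1/k)$.

The same lemma, with $t=H=k$, puts $\eta_\theta$ and $L-L_0$ within $o(1/k)$ of $O(k^2)$-Lipschitz functions. Rounding to the grid therefore changes their values, and their maxima and partial minima, by $o(1/k)$. It follows that every survivor has gap $O(1/k)$, and that the grid point nearest to $z_\infty$ survives for all large $k$. Lemma~\ref{lem:select} applies. \qed
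\end{proof}

\section{Counterexamples and Lower Bounds} \label{sec:lower}

This section explains why the recursions of \cite{DM} have to be replaced, and shows that the uniform rates above cannot be improved. Algorithms may be randomized. They learn about transitions and rewards only along the trajectory. We take $B\ge3$ in the lower bounds.

\subsection{The Basis Iterate of ABTD}

For a fixed policy, the fast iterate of ABTD solves $\E[d\phi]=0$, and the slow iterate follows $\dot s=\E[d\nabla_s\phi^\top r]$. The spiral example of \cite{TVR} shows that nonlinear TD may diverge. The next statement shows that the slow equation is arbitrary, up to a change of speed.

\begin{myprop} \label{prop:flow}
Let $F$ be a smooth vector field on $S$. There are a chain with $2K_s+3$ states and positive transition probabilities, a reward, and one smooth basis function that is never constant in $x$, with the following property. The equation $\E[d\phi]=0$ has a unique solution $r(s)>0$, and at this solution $\E[d\nabla_s\phi\,r]=2\gamma r(s)^2F(s)$ for a constant $\gamma>0$.
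\end{myprop}
\begin{proof}
Let $N=2K_s+3$, and let $\mathbf 1,e,e',a_1,b_1,\ldots,a_{K_s},b_{K_s}$ be orthonormal for the uniform distribution. Define a skew matrix $M$ by $Mb_i=a_i$ and $Ma_i=-b_i$, and by $M=0$ on $\mathbf 1,e,e'$. For small $\gamma$ the matrix $P=\mathbf 1\mathbf 1^\top/N+\gamma M$ is positive and doubly stochastic. Take $g=e$ (rescaling $g$ only rescales $r$), and
\[
\phi=e+h(s)e'+\sum_i\big(s_ia_i+F_i(s)b_i\big),\qquad h^2=A-\|s\|^2-\|F\|^2-2\gamma s^\top F,
\]
with $A$ so large that $h>0$. Then $\E[d|x]=(e-r\phi+\gamma rM\phi)(x)$. Hence $\E[d\phi]=1-r\E[\phi^2]$, and
\[
\E[d\nabla_s\phi]=-\tfrac r2\nabla_s\E[\phi^2]+\gamma r\big(2F-\nabla_s(s^\top F)\big)=2\gamma rF,
\]
because $\E[\phi^2]=1+A-2\gamma s^\top F$. \qed
\end{proof}

Thus the slow equation can have attracting cycles. For a constant $F\ne0$ the TD equations have no solution, so minimizing $L_{\rm TD}$ is the most one can ask in general.

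\subsection{Local Algorithms}

Call an algorithm \emph{local} if it evaluates the policy, with any number of derivatives, only at its iterates $\theta(n)$. Both ABTD and ABBE are local. Consider the MDP with $X=U=\{0,1\}$, in which the next state equals the action and $g(x)=\phi(x,s)=x$. For a small smooth function $f$ let
\begin{equation} \label{eq:two}
\mu_\theta(1|x)=\tfrac12+f(\theta),\qquad\text{so that}\qquad\eta_\theta=\tfrac12+f(\theta).
\end{equation}
These instances satisfy our assumptions and those of \cite{DM}.

\begin{mytheorem} \label{thm:local}
Suppose that the iterates $\theta(n)$ of a local algorithm converge w.p.~1 when $f=0$. For every $\delta>0$ there is an $f\in C^\infty$ for which, with probability at least $1-\delta$, they converge to a global minimizer of $\eta$ that is not a local maximizer.
\end{mytheorem}
\begin{proof}
Run the algorithm with $f=0$, and let $Q$ consist of its iterates and their limit. This set is compact and countable w.p.~1. By Fubini's theorem $\Prob(y\in Q)=0$ for almost every $y$. Choose a dense sequence $y_1,y_2,\ldots$ of such points. Since $Q$ is closed, there are open balls $O_i$ about $y_i$ with $\Prob(Q\cap O_i\ne\emptyset)\le\delta2^{-i}$.

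Let $f$ be a sum of smooth nonnegative bumps, of which the $i$-th is positive exactly on $O_i$. Take their heights so small that the sum converges with all its derivatives and Assumption~\ref{as:psi} holds. Outside $O=\bigcup_iO_i$ the function $f$ and all its derivatives vanish. With the same randomness, the run with this $f$ therefore coincides with the first run whenever $Q\cap O=\emptyset$. This event has probability at least $1-\delta$. On it $f$ vanishes at the limit, while $f(y_i)>0$ at points arbitrarily close to the limit. \qed
\end{proof}

\subsection{The Number of Transitions}

The next bound matches item 2 of Theorem~\ref{thm:main}. Its last step is the usual argument for bandits \cite{Auer}.

\begin{mytheorem} \label{thm:samples}
Let $\tau\ge C$. For every $n$ and every algorithm that outputs $\hat\theta$ after $n$ transitions, there is a finite instance satisfying Assumptions~\ref{as:psi} and~\ref{as:mix} on which
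\[
\E[\eta^*-\eta_{\hat\theta}]\ge c\min\Big\{1,\sqrt{\tau^{1+K_\theta/2}/n}\Big\}.
\]
This holds even if the policy class is known.
\end{mytheorem}
\begin{proof}
Write $K=K_\theta$. Let $T$ be the largest integer for which $M=KT+1$ is at most $\tau/32$. From the initial state $x^*$ the chain passes through $K$ phases of $T$ steps. In phase $i$ the policy chooses action $1$ with probability $(1+\theta_i)/3$, and action $0$ otherwise. The state records the time and the number of ones in each phase. One further transition leads to a winning state or to a losing state. The chain leaves either of them for $x^*$ with probability $1/M$ per step. Outside the phases the policy is uniform. The reward is $1$ in the winning state and $0$ elsewhere, so $\eta_\theta$ is half the probability of winning.

From any state, the time of the next visit to $x^*$ is a fixed number in $[0,M]$ plus a geometric variable with mean $M$. It takes each value in $(M,2M]$ with probability at least $M^{-1}(1-1/M)^{2M}\ge1/(16M)$. So the laws $P_\theta^{2M}(\cdot|x)$ have a common part of mass $1/16$, and Assumption~\ref{as:mix} holds.

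Choose disjoint open cubes $A_1,\ldots,A_V$ of side $2\sqrt{KT}$ with centers in $[T/3,2T/3]^K$, where $V\ge(T/(36K))^{K/2}\ge8$. Let $\pi_v(\theta)$ be the probability that the vector of counts falls in $A_v$. Then $\sum_v\pi_v(\theta)\le1$, and Chebyshev's inequality gives $\max_\theta\pi_v(\theta)\ge3/4$. In instance $0$ the chain wins with probability $1/2$. In instance $v$ this probability is raised by
\[
\gamma=\tfrac14\min\big\{1,\sqrt{MV/n}\big\}
\]
when the counts lie in $A_v$.

Let $n_v$ be the number of winning or losing transitions made from $A_v$, so that $\sum_vn_v\le n/M$. The relative entropy of the run in instance $0$ with respect to the run in instance $v$ is at most $4\gamma^2\E_0[n_v]$. The inequalities of Pinsker and Jensen give
\[
\frac1V\sum_v\E_v[\pi_v(\hat\theta)]\le\frac1V+\sqrt{\frac{2\gamma^2n}{MV}}\le\frac18+\frac1{\sqrt8}<\frac12.
\]
For some $v$ the expected gap is therefore at least $\frac\gamma2(\frac34-\frac12)=\gamma/8$. Finally, $MV\ge c\tau^{1+K/2}$. \qed
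\end{proof}

\subsection{The Price of a Convergent Behavior}

The almost sure rate in the on-policy mode cannot be made uniform over MDPs. The exponent $c/\tau$ in Theorem~\ref{thm:main} has the right order.

\begin{mytheorem} \label{thm:price}
Let $\tau\ge2$. Suppose that an algorithm draws its action at time $n$ from $\mu_{\theta(n)}$, and that $\theta(n)$ converges w.p.~1 on every instance satisfying our assumptions. For all large $n$ there is such an instance, with countably many states, on which
\[
\E[\eta^*-\eta_{\theta(n)}]\ge c\,n^{-800/\tau}.
\]
\end{mytheorem}
\begin{proof}
The states are the finite binary words, and the chain starts at the empty word. At each step it returns to the empty word with probability $1/\tau$, and otherwise appends the action to the word. Assumption~\ref{as:mix} holds. The policy chooses $1$ with probability $q(\theta)=(1+\theta_1)/3$. Write $q_t=q(\theta(t))$.

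First let $g=0$. After exchanging the two letters if necessary, $\lim_tq_t\le1/2$ with probability at least $1/2$. So for some $n_0$ the event $A=\{q_t\le0.55\text{ for all }t\ge n_0\}$ has probability at least $1/3$. Let $H=\lceil400\log(6n)\rceil$, with $n\ge n_0$ so large that $H\ge100n_0$. Call a string of $H$ actions \emph{heavy} if it has at least $0.6H$ ones. On $A$, a heavy string of consecutive actions has $\sum(u_t-q_t)\ge0.04H$. For a given starting time this has probability at most $e^{-2(0.04)^2H}\le1/(6n)$, by the Azuma--Hoeffding inequality for increments with range one. Thus, with probability at least $1/6$, we have $q_n\le0.55$ and no heavy string occurs before time $n$.

Now let $g$ be the indicator that the word ends in a heavy string. On the event just described, the run up to time $n$ is unchanged. The average reward is
\[
\eta_\theta=(1-1/\tau)^H\,\Prob\big(\mathrm{Bin}(H,q(\theta))\ge0.6H\big).
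\]
As $H\to\infty$, the last probability tends to $1$ for $q=2/3$, and to $0$ uniformly for $q\le0.55$. For large $n$ the expected gap is therefore at least $\frac1{12}(1-1/\tau)^H\ge\frac1{12}e^{-2H/\tau}\ge c\,n^{-800/\tau}$. \qed
\end{proof}

\subsection{The Number of Evaluations}

For fixed $\tau$, the exploring mode reaches an expected gap $\epsilon$ with $\epsilon^{-p}$ transitions and evaluations in total, up to logarithms. Theorem~\ref{thm:samples} shows that the term $2$ in $p$ is needed. A hidden bump argument, as in \cite{NY}, accounts for the other two terms.

\begin{mytheorem} \label{thm:evals}
Fix $\tau$ and one of the three errors. Suppose that an algorithm knows the MDP, makes at most $q\ge1$ evaluations and outputs $\hat z$. On some instance with at most four states,
\[
\E[\Delta(\hat z)]\ge c\,\tau^{-2}\max\big\{q^{-2/K_\theta},\ q^{-\beta/K_s}\big\}.
\]
\end{mytheorem}
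\begin{proof}
Cut $\Theta$, or $S$, into cubes of side $\delta=1/\lceil(2q+2)^{1/K}\rceil$, where $K$ is its dimension. Run the algorithm on a reference instance. Its evaluations and its output meet at most $q+1$ of the open cubes, so some cube, with center $v$, is missed with probability at least $1/2$. If we modify the instance only inside this cube, the output still lies outside it with probability at least $1/2$. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^K$ and equal to $1$ near the origin. Put $\chi_v=\chi((\cdot-v)/\delta)$, and let $\gamma>0$ be a small constant.

For the policy use \eqref{eq:two}, with $f=0$ as the reference and $f=\gamma\delta^2\chi_v$ as the modification. Outside the cube the gap is at least $\gamma\delta^2$.

For the basis, let the states be independent and uniform on $\{-1,1\}^2$, whatever the actions. Let $g(x)=x^{(1)}$ and $\phi(x,s)=x^{(1)}+h(s)x^{(2)}$, with $\frac12\le h\le2$. Direct calculation gives
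\begin{gather*}
\min_rL_{\rm MSE}=\frac12-\frac1{2(1+h^2)},\qquad
\min_rL_{\rm BE}=\frac12-\frac1{4(1+h^2)},\\
L_{\rm TD}=|1-r(1+h^2)|+r^2h\|\nabla h\|.
\end{gather*}
For the first two errors, modify $h=1$ to $h=1-\gamma\delta^2\chi_v$. Outside the cube $L$ exceeds its minimum by at least $c\delta^2$. For $L_{\rm TD}$, modify $h=1+\gamma\delta s_1$ by subtracting $\gamma\delta(s_1-v_1)\chi_v$. Then $\nabla h(v)=0$, so the minimum is zero. Outside the cube $\|\nabla h\|=\gamma\delta$, so $L_{\rm TD}\ge c\delta$ for every $r$. All the modifications have first and second derivatives of order $\gamma$, so the assumptions hold. \qed
\end{proof}

\section{Discussion} \label{sec:disc}

The conclusion sought in \cite{DM} is convergence to one point with a good policy and a good basis. Under the smoothness assumed there, it is out of reach for every local algorithm. It becomes attainable, with global optimality in place of local, once the agent assesses other parameters on its own trajectory and selects the policy and the basis jointly. We also determined the uniform rates with and without a convergent behavior, and the exponent of the total number of transitions and evaluations.

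Some limits should be kept in mind. The optimality statements count transitions and evaluations. They do not count the arithmetic in the search of Algorithm~\ref{algo:ABE}, which we take to be exact and which is expensive in high dimension. Algorithm~\ref{algo:inc} is cheap per transition, but we prove no rate for it. The rates use known bounds $B$ and $\tau$. Finally, the critic affects the policy only through the joint selection. It would be of interest to attain the optimal rates with the memory of ABTD, and to find conditions under which a well adapted basis lowers the factor $\tau^{K_\theta/2}$.

\end{document}
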